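\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=3cm]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newcommand{\X}{\mathbb X}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Wc}{\mathcal W}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Bc}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\sqs}{\hat\beta^{SQS}}

\title{The $l_1$ error of the Square-Root Slope\\ and the limits of adaptation by convex penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the Weighted Restricted Eigenvalue condition, the Square-Root Slope attains the minimax rates of prediction and of $l_2$ estimation in dimension $p$, without knowing the sparsity $s$ or the noise variance. We ask whether this penalty, or any other convex penalty, does the same in the $l_1$ norm. The answer is negative. We find the exact worst-case rate of the Square-Root Slope in $l_q$ for all $q\in[1,2]$. It is minimax for every fixed $q>1$, and too large by the factor $\sqrt{\log(p/s)}$ for $q=1$, even for Gaussian designs with vanishing correlations. Next, we determine up to constants the best $l_1$ risks, as functions of $s$, that a data-independent convex penalty can achieve. They are obtained by putting a floor under the Slope weights. Over the range $s\le s_*$, the smallest possible loss is the factor $(\log p/\log(p/s_*))^{1/4}$ when the sample size is at least $s_*\log p$. One thresholding step removes this loss. Finally, under the unweighted Restricted Eigenvalue condition, the prediction error of the Square-Root Slope can be unbounded, and no such penalty adapts better than the Lasso with its universal tuning parameter. All bounds hold in finite samples.
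\end{abstract}

\noindent{\bf MSC:} Primary 62J07; secondary 62C20, 62J05.

\section{Introduction}

Derumigny \cite{D}, building on Bellec, Lecu\'e and Tsybakov \cite{BLT}, gave two methods for sparse linear regression that adapt to both the sparsity $s$ and the noise level $\sigma$. The first one computes the Square-Root Lasso \cite{BCW,SZ} for several tuning parameters and selects one of them by a Lepski-type rule. Under the Strong Restricted Eigenvalue (SRE) condition, it attains the minimax rate $\sigma s^{1/q}\sqrt{\log(p/s)/n}$ in the $l_q$ norm for $1\le q\le2$, where $n$ is the sample size and $p$ the dimension. The second one is the Square-Root Slope of Stucky and van de Geer \cite{SvdG}, a single convex program based on the sorted $l_1$ norm of Bogdan et al.\ \cite{Bog}. Its guarantees are weaker in two respects:
\begin{enumerate}[(i)]
\item they give no bound in $l_q$ for $q<2$;
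\item they need the stronger Weighted Restricted Eigenvalue (WRE) condition.
\end{enumerate}
Can a single convex penalty replace the Lepski-type rule? We show that it cannot. Restriction (i) can be lifted for every $q>1$, but not for $q=1$, and restriction (ii) cannot be lifted. In both cases we find the order of the smallest loss that a convex penalty can achieve.

The same two restrictions appear for the ordinary Slope in \cite{BLT}. Later work has extended the upper bounds in other directions. Feng and Zhang \cite{FZ} consider sorted concave penalties, Zhou \cite{Z} considers $l_q$ norms with $q\ge2$, and Minsker, Ndaoud and Wang \cite{MNW} allow heavy tails and outliers. For the isotropic Gaussian design, Su and Cand\`es \cite{SC} show that the Slope selects few variables, so that its $l_2$ error controls its $l_1$ error. For that design, Wang, Weng and Maleki \cite{WWM} compare the $l_2$ errors of the Slope and the Lasso when $s$, $n$ and $p$ are proportional. We know of no earlier result showing that the Slope misses the minimax rate under the conditions of \cite{BLT,D}.

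Our lower bounds are closest to those of Bellec \cite{Bel}. He identified two obstructions for convex penalties: a small penalty fits the noise, and a large penalty biases strong signals. Lemma \ref{lem:null} and the plain case of Lemma \ref{lem:large} below are versions of his arguments. Zhang, Wainwright and Jordan \cite{ZWJ} give lower bounds for coordinate-separable penalties on ill-conditioned designs. The obstruction that we add concerns well-conditioned designs and non-separable penalties. To be adaptive, a penalty must charge less per unit of $l_1$ mass for spread-out vectors than for sparse ones. A weak correlation between the signal and a large group of other variables then moves much $l_1$ mass to that group. This is related to the grouping effect studied by Figueiredo and Nowak \cite{FN}, but it occurs at correlations that tend to zero.

Section \ref{sec:frame} sets the notation. Section \ref{sec:slope} gives the exact $l_q$ rates of the Square-Root Slope, and Section \ref{sec:convex} treats arbitrary convex penalties. In Section \ref{sec:algo}, we recover the optimal $l_1$ rate by thresholding. Section \ref{sec:sre} deals with restriction (ii). Section \ref{sec:proofs} contains the proofs.

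\section{The framework}\label{sec:frame}

We write $|\cdot|_q$ for the $l_q$ norm, $|u|_0$ for the number of non-zero entries of $u$, and $|u|_{(1)}\ge\dots\ge|u|_{(p)}$ for its sorted absolute entries. On $\R^n$, let $\langle x,y\rangle_n=x^Ty/n$ and $\|x\|_n^2=\langle x,x\rangle_n$. We observe $\X\in\R^{n\times p}$ and
\[
Y=\X\beta^*+\eps,\qquad \eps\sim\mathcal N(0,\sigma^2I_n),\qquad \beta^*\in B_0(s):=\{\beta:|\beta|_0\le s\}.
\]
For $1\le j\le p$ and $\tau\ge0$, put
\[
L_j=\log(2p/j),\qquad \omega_j=\sqrt{L_j/n},\qquad \Omega_\tau(u)=\sum_{j=1}^p\max(\omega_j,\tau)\,|u|_{(j)},\qquad\Omega=\Omega_0 .
\]
We fix $\gamma\ge16+4\sqrt2$, as in \cite{D}, and define
\begin{equation}\label{eq:floor}
\hat\beta^{\tau}\in\arg\min_{\beta\in\R^p}\big(\|Y-\X\beta\|_n+\gamma\,\Omega_\tau(\beta)\big).
\end{equation}
The floor $\tau=0$ gives the Square-Root Slope $\sqs$. The floor $\tau=\omega_1$ gives the Square-Root Lasso with the universal tuning parameter.

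More generally, a \emph{convex penalty} is a convex function $F:\R^p\to\R$ that is minimal at $0$. It need not be symmetric or homogeneous. It may depend on $n$, $p$, $\sigma$ and an upper bound $s_*$ on the sparsity, but not on $(\X,Y)$. For $a\in\{1,2\}$, it defines
\begin{equation}\label{eq:F}
\hat\beta^{F}\in\arg\min_{\beta\in\R^p}\big(a^{-1}\|Y-\X\beta\|_n^a+F(\beta)\big).
\end{equation}
Our bounds hold for every choice of minimizer. If there is none, the loss is counted as infinite.

We use the conditions of \cite{BLT}, with cone constant $20$. Both include the normalization $\max_j\|\X e_j\|_n\le1$, where $(e_j)$ is the canonical basis. Let $W_s=(\sum_{j\le s}\omega_j^2)^{1/2}$ and $0<\kappa\le1$.

\medskip\noindent
$SRE(s)$ {\bf condition:} \emph{$\|\X u\|_n\ge\kappa|u|_2$ whenever $|u|_1\le21\sqrt s\,|u|_2$.}

\smallskip\noindent
$WRE(s)$ {\bf condition:} \emph{$\|\X u\|_n\ge\kappa|u|_2$ whenever $\Omega(u)\le21\,W_s|u|_2$.}

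\medskip
Up to constants, SRE is the Restricted Eigenvalue condition of \cite{BRT}, see \cite[Proposition 8.1]{BLT}. Let $\Sc(s)$ and $\Wc(s)$ be the sets of designs satisfying $SRE(s)$ and $WRE(s)$ with $\kappa=1/6$. For a set $\mathcal X$ of designs, we define the risk through the median of the loss at $\sigma=1$:
\[
R_q(\hat\beta,s,\mathcal X)=\sup_{\X\in\mathcal X}\ \sup_{\beta^*\in B_0(s)}\operatorname{Med}\,|\hat\beta-\beta^*|_q .
\]
The risk $R_{\rm pred}$ is defined likewise with the loss $\|\X(\hat\beta-\beta^*)\|_n$. The minimax rates are $r_q(s)=s^{1/q}\omega_s$ and $r_{\rm pred}(s)=\sqrt s\,\omega_s$, see \cite{BLT}. We call $s$ \emph{admissible} if
\[
1\le s\le c_0\,p\qquad\text{and}\qquad (s/n)\log(2p/s)\le c_0,
\]
where $c_0>0$ is a small enough constant depending only on $\gamma$. The signs $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $\gamma$. We have not tried to optimize any of them.

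\section{Exact rates for the Square-Root Slope}\label{sec:slope}

For $q\in[1,2]$ and $\phi\ge1$, define
\[
\psi_q(s)=r_q(s)\max\Big(1,\ (s/p)^{1-1/q}\sqrt{L_s}\Big),\qquad
\chi_\phi(s)=r_1(s)\sqrt{\frac{L_s}{\log\big(2+p/(\phi sL_s)\big)}} .
\]

\begin{theorem}\label{th:upper}
Assume that $WRE(s)$ holds and that $200\gamma\sqrt s\,\omega_s\le\kappa$. Let $\phi\ge1$ be an upper bound on the eigenvalues of $\X^T\X/n$, and let $\beta^*\in B_0(s)$. With probability at least $1-(s/p)^s-2e^{-n/16}$,
\[
|\sqs-\beta^*|_q\le C\sigma\psi_q(s)\quad\text{for all }q\in[1,2],\qquad\text{and}\qquad|\sqs-\beta^*|_1\le C\sigma\chi_\phi(s),
\]
where $C$ depends only on $\gamma$ and $\kappa$.
\end{theorem}

Neither bound can be improved.

\begin{theorem}\label{th:lower}
Let $s$ be admissible. Uniformly in $q\in[1,2]$,
\[
R_q(\sqs,s,\Wc(s))\asymp\psi_q(s).
\]
Moreover, let $\Wc_\phi(s)$ be the set of $\X\in\Wc(s)$ such that $\X^T\X/n\preceq\phi I_p$. If $\phi\ge C_1\max(1,p/n)$ for a large enough absolute constant $C_1$, then $R_1(\sqs,s,\Wc_\phi(s))\asymp\chi_\phi(s)$.
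\end{theorem}

For $q>1$ we have $\psi_q(s)\le\sqrt{q/(q-1)}\;r_q(s)$, so the Square-Root Slope is rate optimal. For $q=1$, its rate is
\[
\frac{s\log(2p/s)}{\sqrt n}\qquad\text{instead of}\qquad s\sqrt{\frac{\log(2p/s)}{n}} .
\]
The formula for $\chi_\phi$ shows when this happens. The excess factor stays bounded if $\phi\le(p/s)^{\alpha}$ for a fixed $\alpha<1$, and it reaches $\sqrt{L_s}$ when $\phi$ is of order $p/(sL_s)$. The lower bounds in Theorem \ref{th:lower} also hold for the ordinary Slope, with the same proof.

An eigenvalue of this size can come from very small correlations.

\begin{theorem}\label{th:gauss}
Let $s$ be admissible and $\sigma=1$. There exist $\beta^*\in B_0(s)$ and a covariance matrix $\Sigma\succeq I_p/5$, with
\[
\max_{i,j}|(\Sigma-I_p)_{ij}|\lesssim\frac1{s\sqrt{L_s}},
\]
such that the following holds. If the rows of $2\X$ are i.i.d.\ $\mathcal N(0,\Sigma)$ and independent of $\eps$, then with probability at least $3/4$,
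\[
\X\in\Wc(s),\qquad|\sqs-\beta^*|_1\gtrsim\frac{sL_s}{\sqrt n},\qquad|\sqs-\beta^*|_0\gtrsim p .
\]
\end{theorem}

The factor $2$ only serves to normalize the columns. When $p/s$ is large, the last inequality says that the estimator selects a fixed fraction of all the variables.

\section{Adaptation to sparsity by a convex penalty}\label{sec:convex}

One may hope to repair the $l_1$ rate by changing the weights, or by using another norm. The next theorem describes all that can be gained in this way.

\begin{theorem}\label{th:convex}
Let $s_*$ be admissible.
\begin{enumerate}[(a)]
\item For every convex penalty $F$ and $a\in\{1,2\}$, there is $\tau\in[\omega_{s_*},\omega_1]$ such that
\begin{equation}\label{eq:profile}
R_1(\hat\beta^F,s,\Wc(s_*))\gtrsim r_1(s)\max\Big(\frac{\tau}{\omega_s},\frac{\omega_s}{\tau}\Big)\qquad\text{for all }1\le s\le s_* .
\end{equation}
If $a=1$ and the risk at $s=s_*$ is finite, then in addition $s_*\tau^2\le4$.
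\item For every $\tau\in[\omega_{s_*},\omega_1]$ with $s_*\tau^2\le c_0$, the estimator $\hat\beta^\tau$ satisfies the reverse of inequality \eqref{eq:profile}.
\end{enumerate}
\end{theorem}

Thus a convex penalty is optimal in $l_1$ for at most one order of magnitude of $\log(2p/s)$. Moreover, every square-root estimator with finite risks is matched, up to a constant and for all $s\le s_*$ at once, by a member of the family \eqref{eq:floor}. Optimizing over $\tau$ gives the following result.

\begin{cor}\label{cor:price}
Let $s_*$ be admissible and $a=1$. Then
\[
\inf_F\ \max_{1\le s\le s_*}\frac{R_1(\hat\beta^F,s,\Wc(s_*))}{r_1(s)}\asymp
\max\left(\Big(\frac{\log(2p)}{\log(2p/s_*)}\Big)^{1/4},\ \sqrt{\frac{s_*\log(2p)}n}\right),
\]
where the infimum runs over all convex penalties. This order is attained by $\hat\beta^\tau$ with $\tau=\min(\sqrt{\omega_1\omega_{s_*}},\sqrt{c_0/s_*})$.
\end{cor}

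For instance, the price is $(\log p)^{1/4}$ if $s_*$ is proportional to $p$ and $n\ge s_*\log p$. It is bounded if and only if $\log(2p)/\log(2p/s_*)$ is bounded. In that case the Lasso with the universal tuning parameter is already rate optimal.

\section{An algorithm with the optimal $l_1$ rate}\label{sec:algo}

The loss in Corollary \ref{cor:price} disappears if we allow one step after the convex program. We apply to $\sqs$ a rule modelled on the false discovery rate thresholding of Abramovich et al.\ \cite{ABDJ}.

\medskip\noindent{\bf Algorithm 1} (Thresholded Square-Root Slope).
\begin{enumerate}
\item Compute $\sqs$ and $\hat\sigma=\|Y-\X\sqs\|_n$.
\item Let $\hat k$ be the largest $j$ such that $|\sqs|_{(j)}>\hat\sigma\omega_j$, and $\hat k=0$ if there is none.
\item Return the vector $\tilde\beta$ obtained by keeping the $\hat k$ entries of $\sqs$ that are largest in absolute value, and setting the others to zero.
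\end{enumerate}

\begin{theorem}\label{th:thresh}
Under the assumptions of Theorem \ref{th:upper} and with the same probability, $|\tilde\beta|_0\le Cs$ and $|\tilde\beta-\beta^*|_q\le C\sigma r_q(s)$ for all $q\in[1,2]$, where $C$ depends only on $\gamma$ and $\kappa$.
\end{theorem}

The Lepski-type rule of \cite{D} solves about $\log_2s_*$ programs, and takes $s_*$, $q$ and the restricted eigenvalue as inputs. Algorithm 1 solves one program and uses none of these quantities. We make no claim on the prediction error of $\tilde\beta$, since $\sqs$ is already optimal for prediction.

\section{Rates under the unweighted condition}\label{sec:sre}

Since $|u|_1\le\Omega(u)/\omega_p$, the condition $SRE(k)$ implies $WRE(s)$ as soon as $k\ge6sL_s$. Comparisons of this kind are made in \cite{BLT}. The next result shows that the Square-Root Slope needs this extra logarithm, even for prediction and even under a restricted isometry property.

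\begin{theorem}\label{th:rip}
Let $0<\delta\le1/2$, and let $s\le p$ and $k$ be positive integers with $s\le k\le c_0\delta^2sL_s$ and $k\omega_k^2\le c_0\delta^2$. There exist a design with $\max_j\|\X e_j\|_n\le1$ and
\[
(1-\delta)|u|_2\le\|\X u\|_n\le(1+\delta)|u|_2\qquad\text{whenever }|u|_1\le21\sqrt k\,|u|_2,
\]
and a unit vector $b_0\in B_0(s)$, such that for all $t>0$, for $\beta^*=tb_0$ and for every value of $\eps$,
\[
144\,\|\X(\sqs-\beta^*)\|_n\ge\frac{\gamma t}2\sqrt{\frac{sL_s}n}-\|\eps\|_n .
\]
\end{theorem}

On this design the Square-Root Lasso has the minimax rate by \cite[Theorem 3.1]{D}, while the error of the Square-Root Slope grows linearly with the signal. Other penalties can avoid this failure only by giving up the improvement from $\log p$ to $\log(p/s)$.

\begin{theorem}\label{th:sre}
Let $s_*\ge\sqrt p$ be admissible and let $q\in[1,2]\cup\{{\rm pred}\}$. For every convex penalty $F$ and $a\in\{1,2\}$,
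\[
\max_{1\le s\le s_*}\frac{R_q(\hat\beta^F,s,\Sc(s))}{r_q(s)}\gtrsim\sqrt{\frac{\log(2p)}{\log(2p/s_*)}} .
\]
If $s_*\omega_1^2\le c_0$, this order is attained by the Square-Root Lasso $\hat\beta^{\omega_1}$.
\end{theorem}

For $s_*<\sqrt p$ the right-hand side would be bounded. Note that Theorem \ref{th:sre} imposes the design condition at the true sparsity $s$, as \cite[Theorem 6.1]{D} does. Theorem \ref{th:convex} holds even when it is imposed at the level $s_*$.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminary lemmas}

Let $\Bc_k$ be the set of vectors in $\{-1,0,1\}^p$ with exactly $k$ non-zero entries. From $k!\ge(k/e)^k$ and $L_k\ge\log2$, we get $\sqrt k\,\omega_k\le W_k\le2\sqrt k\,\omega_k$. Hence
\begin{equation}\label{eq:Om}
\Omega(u)\le2\sqrt k\,\omega_k|u|_2+\omega_k|u|_1,\qquad k\omega_k\le\Omega(b)\le2k\omega_k\quad(b\in\Bc_k),
\end{equation}
and the term $\omega_k|u|_1$ can be dropped if $|u|_0\le k$. The function $k\mapsto k\omega_k^2$ increases on $[1,p/2]$, so every positive integer below an admissible one is admissible. By taking $c_0$ small, we can make $n$ and $L_s$ as large as we wish for admissible $s$.

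When an estimator $\hat\beta$ is under study, we write $u=\hat\beta-\beta^*$ and $r=Y-\X\hat\beta=\eps-\X u$. The optimality condition for \eqref{eq:F} gives a subgradient $g\in\partial F(\hat\beta)$ such that
\begin{equation}\label{eq:kkt}
\langle r,\X x\rangle_n=\zeta\langle g,x\rangle\quad\text{for all }x\in\R^p,\qquad
\zeta=\begin{cases}\|r\|_n&\text{if }a=1,\\1&\text{if }a=2.\end{cases}
\end{equation}
We use two known facts. Let $|\cdot|_*$ be a sorted $l_1$ norm with non-increasing weights $\lambda_j$, and let $\Lambda^2=\sum_{j\le s}\lambda_j^2$. For $\beta^*\in B_0(s)$,
\begin{equation}\label{eq:sorted}
|\beta^*|_*-|\beta^*+u|_*\le\sum_{j\le s}\lambda_j|u|_{(j)}-\sum_{j>s}\lambda_j|u|_{(j)}\le2\Lambda|u|_2-|u|_* ,
\end{equation}
see \cite[Lemma A.1]{BLT} and the proof of \cite[Lemma 7.2]{D}. Next, by \cite[Theorem 4.1]{BLT}, if $\max_j\|\X e_j\|_n\le1$ and $0<\delta_0<1$, then with probability at least $1-\delta_0/2$,
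\begin{equation}\label{eq:blt}
\langle\eps,\X x\rangle_n\le(4+\sqrt2)\,\sigma\max\Big(\Omega(x),\ \sqrt{\log(1/\delta_0)/n}\;\|\X x\|_n\Big)\quad\text{for all }x\in\R^p .
\end{equation}

The first lemma extends the argument of \cite[Theorem 6.1]{D} to weights with a floor.

\begin{lemma}\label{lem:basic}
Let $\tau\ge0$, $\bar\omega=\max(\omega_s,\tau)$ and $\beta^*\in B_0(s)$. Assume $WRE(s)$ and $200\gamma\sqrt s\,\bar\omega\le\kappa$. With probability at least $1-(s/p)^s-2e^{-n/16}$, inequality \eqref{eq:blt} holds with $\log(1/\delta_0)=sL_s$, and $\hat\beta^\tau$ satisfies
\[
\kappa|u|_2\le\|\X u\|_n\le\frac{20\gamma}{\kappa}\sigma\sqrt s\,\bar\omega,\qquad
\Omega_\tau(u)\le\frac{160\gamma}{\kappa^2}\sigma s\bar\omega^2,\qquad\frac\sigma2\le\|r\|_n\le3\sigma .
\]
If $\tau=\omega_1$, then $WRE(s)$ can be replaced by $SRE(s)$.
\end{lemma}

\begin{proof}
We work on the event where \eqref{eq:blt} holds and $\sigma/\sqrt2\le\|\eps\|_n\le2\sigma$. It has the stated probability by the usual chi-square tail bounds. Let $|\cdot|_*=\gamma\Omega_\tau$ and $h=\|\X u\|_n$. The ratio $\max(\omega_j,\tau)/\omega_j$ is non-decreasing in $j$. Therefore
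\begin{equation}\label{eq:ratio}
\gamma\sqrt s\,\omega_s\le\Lambda\le\gamma W_s\frac{\bar\omega}{\omega_s}\le2\gamma\sqrt s\,\bar\omega\le\frac\kappa{100},\qquad
\Omega(u)\le W_s|u|_2+\frac{\omega_s}{\gamma\bar\omega}|u|_* .
\end{equation}
By \eqref{eq:blt}, $\langle\eps,\X u\rangle_n\le(\sigma/4)\max(|u|_*,\Lambda h)$. By convexity and the definition of $\hat\beta^\tau$,
\[
-\langle\eps,\X u\rangle_n/\|\eps\|_n\le\|r\|_n-\|\eps\|_n\le|\beta^*|_*-|\hat\beta^\tau|_* .
\]
With \eqref{eq:sorted}, this gives $|u|_*\le2\Lambda|u|_2+\frac12\max(|u|_*,\Lambda h)$.

If $|u|_*>4\Lambda|u|_2$, it follows that $|u|_*\le\Lambda h$ and $|u|_2\le h/4$. If $|u|_*\le4\Lambda|u|_2$, then $\Omega(u)\le5W_s|u|_2$ by \eqref{eq:ratio}, and $WRE(s)$ applies. For $\tau=\omega_1$, this second case reads $|u|_1\le4\sqrt s|u|_2$, and $SRE(s)$ applies. In all cases, $|u|_2\le h/\kappa$ and $|u|_*\le4\Lambda h/\kappa$. Now \eqref{eq:kkt} yields
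\[
h^2=\langle\eps,\X u\rangle_n-\langle r,\X u\rangle_n\le\frac{\sigma\Lambda h}\kappa+(2\sigma+h)\frac{4\Lambda h}\kappa .
\]
Thus $h\le10\sigma\Lambda/\kappa\le\sigma/10$, and all the claims follow.
\end{proof}

\begin{lemma}\label{lem:interp}
For $u\in\R^p$, $1\le s\le p$ and $q\in[1,2]$,
\[
|u|_q\le s^{1/q-1/2}|u|_2+\Omega(u)\max\Big(\frac{s^{1/q-1}}{\omega_s},\frac{p^{1/q-1}}{\omega_p}\Big).
\]
\end{lemma}

\begin{proof}
We may assume $u_1\ge\dots\ge u_p\ge0$. Write $u=\sum_k\alpha_k(e_1+\dots+e_k)$ with $\alpha_k\ge0$, so that $\Omega(u)\ge\sum_k\alpha_kk\omega_k$. The terms with $k\le s$ add up to an $s$-sparse vector of $l_2$ norm at most $|u|_2$. The others add up to a vector of $l_q$ norm at most
\[
\sum_{k>s}\alpha_kk^{1/q}\le\Omega(u)\max_{s\le k\le p}k^{1/q-1}/\omega_k .
\]
The logarithm of $k^{1/q-1}/\omega_k$ is a convex function of $\log k$. Hence the maximum is reached at $k=s$ or $k=p$.
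\end{proof}

\begin{lemma}\label{lem:order}
Let $z_1,\dots,z_p$ be centered Gaussian variables with variances at most $1$, and let $M=\max_j|z|_{(j)}/\sqrt{L_j}$. Then $|\langle z,x\rangle|\le M\sqrt n\,\Omega(x)$ for all $x$. Moreover, $\E M\le3$ and $\mathbb P(M>4)\le0.09$.
\end{lemma}

\begin{proof}
The first claim is the rearrangement inequality. For the others we use an exponential moment, as in \cite{BLT}. The variable $V=p^{-1}\sum_ie^{z_i^2/4}$ satisfies $V\ge1$, $\E V\le\sqrt2$ and $|z|_{(j)}^2\le4\log(pV/j)$. Hence $M^2\le4\max(1,\log_2V)\le4V$, and $M>4$ implies $V>16$.
\end{proof}

Finally, we use the matrix deviation inequality \cite{LMPV}. If $Z$ is an $n'\times p$ matrix and $z$ a vector of $\R^p$, both with i.i.d.\ standard normal entries, then for every bounded set $K\subset\R^p$,
\begin{equation}\label{eq:dev}
\E\sup_{x\in K}\big||Zx|_2-\sqrt{n'}\,|x|_2\big|\le C\,\E\sup_{x\in K}|\langle z,x\rangle|,
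\end{equation}
with $C$ an absolute constant. Take $n'=\lfloor n/2\rfloor-1$ and $K=\{\Omega\le1\}$. By Lemma \ref{lem:order}, for $n\ge8$ there is a matrix $G\in\R^{n'\times p}$ such that
\begin{equation}\label{eq:G}
\big||Gx|_2-|x|_2\big|\le C_0\,\Omega(x)\qquad\text{for all }x\in\R^p,
\end{equation}
with $C_0$ an absolute constant. We fix such a matrix.

\subsection{A family of designs}

In this subsection, $\sigma=1$ and $s_*$ is admissible. Let $d\in\Bc_m$ with $1\le m\le p/2$, let $T$ be its support, and let $P=I_p-dd^T/m$. Given $\rho,\eta>0$ and a vector $b_0$ vanishing on $T$, set
\[
\xi(u)=\rho\langle d,u\rangle,\qquad b_1=\frac d{\rho m},\qquad
Au=\big(\eta\,\xi(u),\ G(Pu+\xi(u)b_0),\ 0,\dots,0\big)\in\R^n .
\]
The design is $\X=\sqrt n\,A/\nu$, where $\nu=\max_j|Ae_j|_2$. We use two choices of parameters:
\begin{itemize}
\item a \emph{plain} design has $b_0=0$, $\rho=m^{-1/2}$ and $\eta=1$;
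\item a \emph{spiked} design has $|b_0|_2=1$, $|b_0|_0\le s_*$, $m^{-1/2}\le\rho\le1/12$ and $0<\eta\le1$.
\end{itemize}
In both cases $|b_1|_2\le1$, $\xi(b_1)=1$, $\xi(b_0)=0$, and
\begin{equation}\label{eq:key}
A(b_1-b_0)=\eta e_1 .
\end{equation}
In a spiked design, the sparse vector $b_0$ and the spread-out vector $b_1$ thus produce the same signal, except in the first observation.

\begin{lemma}\label{lem:design}
Plain and spiked designs have the following properties.
\begin{enumerate}[(a)]
\item $\big||Au|_2-|u|_2\big|\le2C_0\Omega(u)+3\rho|u|_1$, and the last term can be dropped for a plain design. In particular, $1/2\le\nu\le3/2$.
\item $|u|_2\le3|Au|_2/\eta+2C_0\Omega(u)$.
\item If $\eta=1$, then $\X\in\Wc(s_*)$. A plain design belongs to $\Sc(s_*)$, and a spiked design with $\rho\le1/250$ belongs to $\Sc(1)$.
\item The eigenvalues of $\X^T\X/n$ are at most $C(\rho^2m+p/n)$, with $C$ an absolute constant.
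\end{enumerate}
\end{lemma}

\begin{proof}
By Chebyshev's sum inequality, $\Omega(u-Pu)\le m^{-1}\sum_{j\le m}|u|_{(j)}\sum_{j\le m}\omega_j\le\Omega(u)$. Hence $\Omega(Pu)\le2\Omega(u)$, and $\big||GPu|_2-|Pu|_2\big|\le2C_0\Omega(u)$. Also $|Gb_0|_2\le5/4$, by \eqref{eq:Om} and \eqref{eq:G}. Writing $\xi=\xi(u)$, we have
\[
|u|_2^2=\xi^2|b_1|_2^2+|Pu|_2^2,\qquad|Au|_2^2=\eta^2\xi^2+|GPu+\xi Gb_0|_2^2 .
\]
So $|Au|_2$ and $|u|_2$ differ by at most $2C_0\Omega(u)+\big(\big|\eta-|b_1|_2\big|+|Gb_0|_2\big)|\xi|$. Since $|\xi|\le\rho|u|_1$, this proves (a). For (b), apply the Cauchy--Schwarz inequality to the first two terms on the right of
\[
|u|_2\le|\xi|+|Pu|_2\le\tfrac94|\xi|+|GPu+\xi Gb_0|_2+2C_0\Omega(u).
\]
On the cone of $WRE(s_*)$, we have $2C_0\Omega(u)\le|u|_2/4$. For $\eta=1$, (b) then gives $\|\X u\|_n\ge|u|_2/6$. On the cone of $SRE(k)$, (a) and \eqref{eq:Om} give
\begin{equation}\label{eq:iso}
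\big||Au|_2-|u|_2\big|\le(46C_0\omega_k+63\rho)\sqrt k\,|u|_2,
\end{equation}
without the term in $\rho$ for a plain design. This proves (c). Finally, $|Au|_2\le\frac94\rho\sqrt m|u|_2+|GPu|_2$, and \eqref{eq:G} gives $|Gx|_2\le(1+2C_0\sqrt{p/n})|x|_2$. Since $\rho^2m\ge1$, we get (d).
\end{proof}

For such a design, let $\Ac$ be the event where
\[
|\eps_1|\le3,\qquad\|\eps\|_n\le2,\qquad\sum_{i>n/2}\eps_i^2\ge\frac n4,\qquad\langle\eps,\X x\rangle_n\le4\Omega(x)\ \text{ for all }x .
\]
By Lemma \ref{lem:order}, $\mathbb P(\Ac)\ge0.9$. The rows of $\X$ with index $i>n/2$ are zero, so $\zeta\ge1/2$ on $\Ac$.

Let $F$ be a convex penalty, and let $N(x)=\lim_{t\to\infty}F(tx)/t\in[0,\infty]$ be its recession function. It is positively homogeneous and subadditive, and $N=F$ if $F$ is a norm. For every $w$, the quotient $(F(w+tx)-F(w))/t$ is non-decreasing in $t$ and tends to $N(x)$ \cite[Theorem 8.5]{R}. In particular, $\langle g,x\rangle\le N(x)$ for every subgradient $g$ of $F$.

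\begin{lemma}\label{lem:large}
Let $(x,y)$ be $(b_0,b_1)$ or $(b_1,b_0)$. Assume that $N(x)>N(y)+\mu$ for some $\mu\ge72/\sqrt n$. For every $B>0$ there is $t>0$ such that, if $\beta^*=tx$, then on $\Ac$ every minimizer in \eqref{eq:F} satisfies
\begin{equation}\label{eq:alt}
|u|_2>B\qquad\text{or}\qquad|\xi(u)|\ge\frac{\mu}{16\eta^2}.
\end{equation}
If $a=1$ and $\mu\ge2$, the first alternative holds. In all cases, for $t$ large enough, we have on $\Ac$
\begin{equation}\label{eq:lq}
|u|_q\ge\frac{m^{1/q-1}\mu}{16\rho\eta^2}\qquad\text{for all }q\in[1,2].
\end{equation}
\end{lemma}

\begin{proof}
The open sets $\{w:F(w+tx)-F(w)>t(N(y)+\mu)\}$ increase with $t$ and cover $\R^p$. For $t$ large enough, they contain the compact ball $\{|w|_2\le B\}$. Suppose that $|u|_2\le B$. As $g\in\partial F(u+tx)$, we have $t\langle g,x\rangle\ge F(u+tx)-F(u)$. Together with $\langle g,y\rangle\le N(y)$, this gives $|\langle g,b_1-b_0\rangle|>\mu$. By \eqref{eq:kkt} and \eqref{eq:key},
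\[
\zeta\nu^2\langle g,b_1-b_0\rangle=\eta\nu\eps_1/\sqrt n-\eta^2\xi(u).
\]
On $\Ac$, we conclude that $\eta^2|\xi(u)|\ge\mu/8-4.5/\sqrt n\ge\mu/16$. If $a=1$, then \eqref{eq:kkt} also gives $|\langle g,b_1-b_0\rangle|\le\|\X(b_1-b_0)\|_n\le2$, which is a contradiction when $\mu\ge2$. Inequality \eqref{eq:lq} follows from $|\xi(u)|\le\rho m^{1-1/q}|u|_q$ and $|u|_2\le|u|_q$, on taking $B$ large.
\end{proof}

\begin{lemma}\label{lem:null}
There are absolute constants $c_1,c_2\in(0,1]$ with the following property. Consider a plain design, $\beta^*=0$, and a positive integer $k\le c_1p$ with $k\omega_k^2\le c_1$. Assume that $N(b)\le c_2k\omega_k$ for all $b\in\Bc_k$ vanishing on $T$. Then, with probability at least $3/4$, every minimizer in \eqref{eq:F} satisfies
\[
c_2^2\,k\omega_k^2\le\|\X u\|_n^2\le4\Omega(u).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:design}(a), $|x|_2/3\le\|\X x\|_n\le3|x|_2$ for all $x\in B_0(2k)$. Let $H$ be the maximum of $\langle\eps,\X b\rangle_n$ over $b\in\Bc_k$ vanishing on $T$. By the sparse Varshamov--Gilbert lemma (see \cite{RH}), there are at least $(1+p/(4k))^{k/8}$ such vectors at mutual squared distance at least $k/2$. Sudakov's minoration gives $\E H\ge10c_2k\omega_k$ for an absolute constant $c_2\in(0,1]$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}H\le9k/n$. Hence
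\[
\mathbb P(H<5c_2k\omega_k)\le\frac9{25c_2^2kL_k}\le0.1
\]
if $c_1$ is small enough. We work on $\Ac\cap\{H\ge5c_2k\omega_k\}$.

Since $F$ is minimal at $0$, we have $\|r\|_n\le\|\eps\|_n$, so that $\zeta\le2$. Let $b$ attain $H$. By \eqref{eq:kkt},
\[
3\sqrt k\,\|\X u\|_n\ge\langle\X u,\X b\rangle_n=H-\zeta\langle g,b\rangle\ge3c_2k\omega_k .
\]
Moreover, $\langle r,\X u\rangle_n=\zeta\langle g,u\rangle\ge\zeta(F(u)-F(0))\ge0$. Therefore $\|\X u\|_n^2\le\langle\eps,\X u\rangle_n\le4\Omega(u)$.
\end{proof}

In each application of Lemma \ref{lem:large} below, $\mu$ is at least an absolute constant times $\sqrt{L_s/n}$ for an admissible $s$. So the condition $\mu\ge72/\sqrt n$ holds when $c_0$ is small.

\subsection{Proof of Theorem \ref{th:upper}}

We work on the event of Lemma \ref{lem:basic} with $\tau=0$. Here $C$ denotes constants depending on $\gamma$ and $\kappa$. The first bound follows from Lemma \ref{lem:interp}.

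For the second one, suppose that $k=|\sqs|_0\ge1$, and let $b\in\Bc_k$ be the vector of signs of $\sqs$. For small $|t|$, we have $\Omega(\sqs+tb)=\Omega(\sqs)+t\,\Omega(b)$. Hence $\langle g,b\rangle=\gamma\Omega(b)$. By \eqref{eq:kkt} and \eqref{eq:blt},
\[
\frac{\gamma\sigma}2\Omega(b)\le\langle r,\X b\rangle_n\le\frac{\gamma\sigma}4\big(\Omega(b)+\sqrt s\,\omega_s\|\X b\|_n\big)+\|\X u\|_n\|\X b\|_n .
\]
As $\|\X b\|_n\le\sqrt{\phi k}$, we get $k\omega_k\le C\sqrt s\,\omega_s\sqrt{\phi k}$, and thus $k\le C\phi sL_s$. This also holds if $k=0$. So $j=|u|_0$ satisfies $j\le\min(p,C\phi sL_s)$. If $j\ge1$, it follows that $\log(2+p/(\phi sL_s))\le CL_j$. We conclude with $|u|_1\le\Omega(u)/\omega_j$. \qed

\subsection{Proof of Theorem \ref{th:lower}}

The upper bounds follow from Theorem \ref{th:upper}. For the lower bounds, take $s_*=s$, $N=F=\gamma\Omega$ and $\mu=\gamma\sqrt s\,\omega_s/2$.

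For a plain design with $m=s$, we have $N(b_1)\ge2\mu$ and $N(b_0)=0$. Then \eqref{eq:lq} gives $|u|_q\gtrsim r_q(s)$.

Now let $s\le m\le p/2$, and suppose that $\omega_m\le\omega_s/96$. Take a spiked design with $\eta=1$,
\begin{equation}\label{eq:choice}
\sqrt s\,b_0\in\Bc_s,\qquad\rho=\frac{8\omega_m}{\sqrt s\,\omega_s}.
\end{equation}
We have $\rho\le1/12$, and $\rho\sqrt m\ge8$ because $m\omega_m^2\ge s\omega_s^2$. By \eqref{eq:Om},
\begin{equation}\label{eq:cheap}
\Omega(b_0)\ge\sqrt s\,\omega_s,\qquad\Omega(b_1)\le2\omega_m/\rho=\sqrt s\,\omega_s/4 .
\end{equation}
So $N(b_0)>N(b_1)+\mu$, and \eqref{eq:lq} gives
\begin{equation}\label{eq:m}
|u|_q\gtrsim m^{1/q-1}s\omega_s^2/\omega_m .
\end{equation}
If $\omega_m>\omega_s/96$, then \eqref{eq:m} already holds for the plain design above. Taking $m=\lfloor p/2\rfloor$ proves the first claim.

For the second claim, put $\phi'=\phi/C_1$, $y=2+p/(\phi'sL_s)$ and $m=\max(s,\lfloor p/y^2\rfloor)$. Then $m\ge p/(2y^2)$, so that $L_m\le4\log y$. Also
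\[
mL_m\le\max\big(sL_s,\ py^{-2}\log(2y^2)\big)\le\max(sL_s,2p/y)\le2\phi'sL_s .
\]
Thus $\rho^2m\le128\phi'$ for the spiked design. By Lemma \ref{lem:design}(d), the designs used belong to $\Wc_\phi(s)$ if $C_1$ is large enough. Inequality \eqref{eq:m} with $q=1$ gives $|u|_1\gtrsim\chi_\phi(s)$. \qed

\subsection{Proof of Theorem \ref{th:gauss}}

Take $m=\lfloor p/2\rfloor$, and $b_0$ and $\rho$ as in \eqref{eq:choice}. Then $m^{-1/2}\le\rho\le12/\sqrt{sL_s}$. Put $\bar d=d/\sqrt m$ and
\[
w(u)=Pu+\xi(u)b_0,\qquad Du=\xi(u)\bar d+w(u),\qquad\X=ZD/2,
\]
where $Z\in\R^{n\times p}$ has i.i.d.\ standard normal entries. Then
\[
\Sigma=D^TD=I_p+\rho(db_0^T+b_0d^T)+(2\rho^2-1/m)\,dd^T
\]
satisfies the entrywise bound. Since $w(u)\perp d$, we have $|u|_2\le2|\xi(u)|+|w(u)|_2\le\sqrt5\,|Du|_2$. Thus $\Sigma\succeq I_p/5$.

Let $z=Z\bar d$, which is independent of $ZP$. With probability at least $0.85$, the following hold:
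\begin{enumerate}[(a)]
\item $\big|\|Z(\alpha\bar d+w)\|_n-|\alpha\bar d+w|_2\big|\lesssim|\alpha|/\sqrt n+\Omega(w)$ for all $\alpha\in\R$ and $w\in\R^p$;
\item $\|z\|_n\le2$ and $|\langle z,\eps\rangle_n|\le6/\sqrt n$;
\item $|\langle z,Zw\rangle_n|\le8\,\Omega(w)$ for all $w\perp d$.
\end{enumerate}
For (a), use Markov's inequality and \eqref{eq:dev} with $K=\{\alpha\bar d+w:|\alpha|/\sqrt n+\Omega(w)\le1\}$. For (c), apply Lemma \ref{lem:order} to $PZ^Tz/|z|_2$, conditionally on $z$.

We have $\Omega(w(u))\le2\Omega(u)+2\sqrt s\,\omega_s|\xi(u)|$ and $|\xi(u)|\le|Du|_2$. So (a) gives, for all $u$,
\[
\big|2\|\X u\|_n-|Du|_2\big|\lesssim\Omega(u)+\sqrt s\,\omega_s|Du|_2 .
\]
As $|De_j|_2\le1+\sqrt2\rho$ and $1/(2\sqrt5)>1/6$, this shows that $\X\in\Wc(s)$ when $c_0$ is small.

Let $\beta^*=tb_0$. We add the event of Lemma \ref{lem:basic}, which leaves a probability of at least $3/4$. Then $\zeta\ge1/2$ and $\Omega(u)\lesssim s\omega_s^2$. The subgradient inequality gives $\langle g,b_0\rangle\ge\gamma\Omega(b_0)-2\gamma\Omega(u)/t$. By \eqref{eq:cheap}, for a large enough deterministic $t$, we have $\langle g,b_0-b_1\rangle\ge\gamma\sqrt s\,\omega_s/2$. Since $\X(b_1-b_0)=z/2$, \eqref{eq:kkt} yields
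\[
\gamma\sqrt s\,\omega_s\le-2\langle r,z\rangle_n=\xi(u)\|z\|_n^2+\langle z,Zw(u)\rangle_n-2\langle z,\eps\rangle_n\lesssim|\xi(u)|+s\omega_s^2+n^{-1/2}.
\]
For small $c_0$, the last two terms can be absorbed in the left-hand side. Therefore $|u|_1\ge|\xi(u)|/\rho\gtrsim sL_s/\sqrt n$. Finally, with $j=|u|_0$, the inequality $\omega_j|u|_1\le\Omega(u)$ gives $L_j\lesssim1$, that is, $j\gtrsim p$. \qed

\subsection{Proofs of Theorem \ref{th:convex} and Corollary \ref{cor:price}}

Part (b) follows from Lemma \ref{lem:basic}, since $|u|_1\le\Omega_\tau(u)/\tau$ and $\Wc(s_*)\subset\Wc(s)$. For part (a), define
\[
\ell_k=\max_{b\in\Bc_k}\frac{N(b)}k,\qquad\tau=\min\big(\omega_1,\max(\ell_{s_*},\omega_{s_*})\big).
\]
A vector of $\Bc_{k+1}$ is $1/k$ times a sum of $k+1$ vectors of $\Bc_k$. Hence $\ell_k$ is non-increasing in $k$. Fix $s\le s_*$. We have to bound the risk from below by a constant times $s\max(\tau,\omega_s^2/\tau)$. All the designs below have $\eta=1$, so they belong to $\Wc(s_*)$.

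\medskip\noindent{\it First case: $\ell_s\le c_2\omega_s/2$.}
Here $\omega_{s_*}\le\tau\le\omega_s$. Let $K_0=\lceil2(48/c_2)^2\rceil$ and $k=K_0\lceil\sqrt{ss_*}\rceil$, so that $K_0s\le k\le K_0s_*$. For small $c_0$, we have $k\le c_1p$, $k\omega_k^2\le c_1$ and
\[
L_k\ge\tfrac12(L_s+L_{s_*})-\log(2K_0)\ge L_s/2 .
\]
Thus $\ell_k\le\ell_s\le c_2\omega_k$, and Lemma \ref{lem:null} applies to any plain design with $\beta^*=0$. On its event, $h=\|\X u\|_n$ satisfies $h\ge c_2\sqrt{k/2}\,\omega_s\ge48\sqrt s\,\omega_s$ and $h^2\le4\Omega(u)$.

Lemma \ref{lem:design}(a) gives $|u|_2\le\frac32h+2C_0\Omega(u)$. Inserting this in \eqref{eq:Om} at the index $s$, and using $4C_0\sqrt s\,\omega_s\le1/2$, we get $\Omega(u)\le6\sqrt s\,\omega_sh+2\omega_s|u|_1$. Hence $h^2\le h^2/2+8\omega_s|u|_1$, and
\[
|u|_1\ge\frac{h^2}{16\omega_s}\gtrsim\sqrt{ss_*}\,\omega_s\ge\frac{s\omega_s^2}{\omega_{s_*}}\ge\frac{s\omega_s^2}\tau .
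\]

\medskip\noindent{\it Second case: $\ell_s>c_2\omega_s/2$.}
Let $b\in\Bc_s$ attain $\ell_s$. If $\tau>\omega_s$, then $\tau\le\ell_{s_*}\le\ell_s$. So the plain design with $d=b$ always satisfies
\[
N(b_1)=\sqrt s\,\ell_s>(c_2/2)\sqrt s\max(\tau,\omega_s),
\]
and \eqref{eq:lq} gives $|u|_1\gtrsim s\max(\tau,\omega_s)$. This is enough if $\tau>c_2\omega_s/48$.

Suppose that $\tau\le c_2\omega_s/48$. Then $\tau<\omega_1$, so that $\ell_{s_*}\le\tau$. Take a spiked design with $b_0=b/\sqrt s$, $m=s_*$ and $\rho=\tau/\mu$, where $\mu=c_2\sqrt s\,\omega_s/4$. We have $\rho\le1/12$ and $\rho\sqrt m\ge\sqrt{s_*}\,\omega_{s_*}/(\sqrt s\,\omega_s)\ge1$. Moreover, $N(b_1)\le\ell_{s_*}/\rho\le\mu$ and $N(b_0)>2\mu$. By \eqref{eq:lq},
\[
|u|_1\ge\frac{\mu^2}{16\tau}\gtrsim\frac{s\omega_s^2}\tau .
\]
This proves \eqref{eq:profile}.

If $s_*\tau^2>4$, then $\tau>\omega_{s_*}$, so that $\sqrt{s_*}\,\ell_{s_*}>2$. For $a=1$, apply Lemma \ref{lem:large} with $\mu=2$ to the plain design whose vector $d$ attains $\ell_{s_*}$. It shows that the risk at $s_*$ is infinite.

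For the corollary, take $s=1$ and $s=s_*$ in \eqref{eq:profile}. The largest ratio is at least a constant times $\max(\omega_1/\tau,\tau/\omega_{s_*})\ge(\omega_1/\omega_{s_*})^{1/2}$. If it is finite, we also have $\omega_1/\tau\ge\sqrt{s_*}\,\omega_1/2$. The matching upper bound is part (b) with the stated value of $\tau$. \qed

\subsection{Proof of Theorem \ref{th:thresh}}

We work on the event of Lemma \ref{lem:basic} with $\tau=0$. Suppose that $x=\hat k/s\ge2$. At least $\hat k/2$ of the kept entries lie outside the support of $\beta^*$, and each of them exceeds $\sigma\omega_{\hat k}/2$ in absolute value. Hence $\Omega(u)\ge\sigma\hat k\omega_{\hat k}^2/4$, which gives $\hat kL_{\hat k}\le CsL_s$. Since $L_s=L_{\hat k}+\log x\le L_{\hat k}(1+\log_2x)$, we obtain $x\le C(1+\log_2x)$. So $x$ is bounded, and $|\tilde\beta-\beta^*|_0\le\hat k+s\le Cs$ in all cases.

A discarded entry of rank $j$ is at most $\hat\sigma\omega_j$ in absolute value. At most $s$ discarded entries lie in the support of $\beta^*$. Therefore $|\tilde\beta-\beta^*|_2\le|u|_2+\hat\sigma W_s\le C\sigma\sqrt s\,\omega_s$. H\"older's inequality gives the bound in $l_q$. \qed

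\subsection{Proof of Theorem \ref{th:rip}}

Since $sL_s\le p$, the assumptions imply that $k$ and $s$ are admissible. Take the spiked design with $m=\lfloor p/2\rfloor$, with $b_0$ and $\rho$ as in \eqref{eq:choice}, and with $\eta=\gamma\sqrt s\,\omega_s/8\le1$. We have $\rho\le12/\sqrt{sL_s}$, so the right-hand side of \eqref{eq:iso} is at most $\delta|u|_2/4$. In particular $|\nu-1|\le\delta/4$, and the isometry property follows.

We compare the values of the criterion at $\sqs$ and at $tb_1$. By \eqref{eq:key} and \eqref{eq:cheap},
\[
\gamma\Omega(\sqs)\le\|\eps\|_n+2t\eta+\gamma t\,\Omega(b_1)\le\|\eps\|_n+\gamma t\sqrt s\,\omega_s/2 .
\]
On the other hand, $\Omega(\beta^*)\ge t\sqrt s\,\omega_s$. Using \eqref{eq:sorted}, then Lemma \ref{lem:design}(b) and $8C_0\sqrt s\,\omega_s\le1$, we get
\[
\frac{\gamma t\sqrt s\,\omega_s}2-\|\eps\|_n\le\gamma\big(4\sqrt s\,\omega_s|u|_2-\Omega(u)\big)\le\frac{18\gamma\sqrt s\,\omega_s}{\eta}\|\X u\|_n=144\,\|\X u\|_n ,
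\]
which is the claim. \qed

\subsection{Proof of Theorem \ref{th:sre}}

The upper bound follows from Lemma \ref{lem:basic} with $\tau=\omega_1$, by interpolation between $l_1$ and $l_2$. For the lower bound, fix $d\in\Bc_{s_*}$. All the designs below are built on this $d$, so they share the kernel $\mathcal K=\{u:\langle d,u\rangle=0,\ Gu=0\}$.

For the prediction loss, we first replace $F$ by $\bar F(\beta)=\inf_{v\in\mathcal K}F(\beta+v)$, which is again a convex penalty. If $\beta^*+u$ is a minimizer for $F$ and $u'$ is the projection of $u$ on $\mathcal K^\perp$, then $\beta^*+u'$ is a minimizer for $\bar F$ with the same prediction loss. So we may assume that $u\in\mathcal K^\perp$, where $\|\X u\|_n$ is a norm. The first alternative in \eqref{eq:alt} then makes the prediction loss as large as we wish. Since $\|\X u\|_n\ge\eta|\xi(u)|/\nu$, the conclusion of Lemma \ref{lem:large} becomes
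\begin{equation}\label{eq:pred}
\|\X u\|_n\ge\frac\mu{24\eta}.
\end{equation}
For the $l_q$ losses we keep $F$. In both situations, let $N$ be the recession function of the penalty, and let $\ell$ be the maximum of $N(\pm e_j)$ over $j\notin T$.

\medskip\noindent{\it First case: $\ell\le c_2\omega_1/2$.}
Take $k=\lceil\sqrt p\,\rceil\le s_*$, so that $L_k\ge L_1/2$. By subadditivity of $N$, Lemma \ref{lem:null} applies to the plain design with $\beta^*=0$. It gives $\|\X u\|_n\gtrsim p^{1/4}\omega_1$ and
\[
|u|_q\ge|u|_2\ge\frac{\Omega(u)}{2\sqrt{p/n}}\gtrsim\sqrt{L_1}\,\omega_1 .
\]
The ratio at $s=1$ is therefore at least a constant times $\sqrt{L_1}$.

\medskip\noindent{\it Second case: $\ell>c_2\omega_1/2$ and $N(d)\le c_2s_*\omega_1/1000$.}
Take a spiked design with $b_0=\pm e_j$ attaining $\ell$, with $\rho=1/250$, and with any $\eta\in(0,1]$. This is allowed because $s_*\ge\sqrt p$ is large, and the design belongs to $\Sc(1)$. With $\mu=c_2\omega_1/4$, we have $N(b_1)\le\mu$ and $N(b_0)>2\mu$. Letting $\eta\to0$ in \eqref{eq:lq} or \eqref{eq:pred} shows that the risk at $s=1$ is infinite.

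\medskip\noindent{\it Third case: $N(d)>c_2s_*\omega_1/1000$.}
The plain design belongs to $\Sc(s_*)$ and satisfies $N(b_1)>\mu$ with $\mu=c_2\sqrt{s_*}\,\omega_1/1000$. By \eqref{eq:lq} or \eqref{eq:pred}, the ratio at $s=s_*$ is at least a constant times $\omega_1/\omega_{s_*}=\sqrt{L_1/L_{s_*}}$. \qed

\begin{thebibliography}{99}
\bibitem{ABDJ} F. Abramovich, Y. Benjamini, D. Donoho and I. Johnstone. Adapting to unknown sparsity by controlling the false discovery rate. \emph{Ann. Statist.}, 34, 2006.
\bibitem{Bel} P. C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.
\bibitem{BLT} P. C. Bellec, G. Lecu\'e and A. B. Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. \emph{Ann. Statist.}, 46, 2018.
\bibitem{BCW} A. Belloni, V. Chernozhukov and L. Wang. Square-root Lasso: pivotal recovery of sparse signals via conic programming. \emph{Biometrika}, 98, 2011.
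\bibitem{BRT} P. J. Bickel, Y. Ritov and A. B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.}, 37, 2009.
\bibitem{Bog} M. Bogdan, E. van den Berg, C. Sabatti, W. Su and E. Cand\`es. SLOPE -- adaptive variable selection via convex optimization. \emph{Ann. Appl. Stat.}, 9, 2015.
\bibitem{D} A. Derumigny. Improved bounds for Square-Root Lasso and Square-Root Slope. \emph{Electron. J. Stat.}, 12, 2018. arXiv:1703.02907.
\bibitem{FZ} L. Feng and C.-H. Zhang. Sorted concave penalized regression. \emph{Ann. Statist.}, 47, 2019.
\bibitem{FN} M. Figueiredo and R. Nowak. Ordered weighted $l_1$ regularized regression with strongly correlated covariates: theoretical aspects. \emph{AISTATS}, 2016.
\bibitem{LMPV} C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In \emph{Geometric Aspects of Functional Analysis}, Springer, 2017.
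\bibitem{MNW} S. Minsker, M. Ndaoud and L. Wang. Robust and tuning-free sparse linear regression via Square-Root Slope. arXiv:2210.16808.
\bibitem{RH} P. Rigollet and J.-C. H\"utter. High-dimensional statistics. arXiv:2310.19244.
\bibitem{R} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{SvdG} B. Stucky and S. van de Geer. Sharp oracle inequalities for square root regularization. \emph{J. Mach. Learn. Res.}, 18, 2017.
\bibitem{SC} W. Su and E. Cand\`es. SLOPE is adaptive to unknown sparsity and asymptotically minimax. \emph{Ann. Statist.}, 44, 2016.
\bibitem{SZ} T. Sun and C.-H. Zhang. Scaled sparse linear regression. \emph{Biometrika}, 99, 2012.
\bibitem{WWM} S. Wang, H. Weng and A. Maleki. Does SLOPE outperform bridge regression? arXiv:1909.09345.
\bibitem{ZWJ} Y. Zhang, M. J. Wainwright and M. I. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. \emph{Electron. J. Stat.}, 11, 2017.
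\bibitem{Z} Z. Zhou. A note on sharp oracle bounds for Slope and Lasso. arXiv:2107.10974.
\end{thebibliography}

\end{document}
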